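# Sharp bounds for local cliques in ER-perturbed random geometric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ER-perturbed random geometric graph arises from a random geometric graph on $n$ points by deleting each edge with probability $p$ and inserting each non-edge with probability $q$. The *edge clique number* of an edge is the size of the largest clique through it. Kahle, Tian and Wang bounded it from below for geometric ("good") edges and from above for long inserted ("bad") edges.

We prove two-sided bounds. We work in their setting: a doubling measure on a compact geodesic space, in which balls of the connection radius have mass of order $s\ge 13\ln n/n$. We also assume that $s$ is below a small constant and that $q\le 1-p$. For every $p=p(n)<1$ and every $K\to\infty$, the threshold in $q$ for some bad-edge to lie in a $K$-clique is, up to a constant factor,
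$$\min\Big\{n^{-2/(K-1)},\ \tfrac{K}{sn}\big(\tfrac sn\big)^{1/(K-1)}(1-p)^{-(K-2)/2}\Big\}.$$
For constant $p\in(0,1)$ with $(1-p)^2sn\ge3\ln n$, we determine up to an additive constant both the largest edge clique number of a bad-edge and the smallest of a good-edge.

Under the same conditions we study the filter that discards edges of small edge clique number. If $sn=n^{o(1)}$, it stops separating the two types of edges at $q=(1-p)^{(1+o(1))\ln n/\ln(sn)}$. If $sn\ge n^{\alpha}$ for a fixed $\alpha>0$, it tolerates a constant $q$, whereas the earlier bound required $q=O(n^{-\alpha}\ln n)$.

## 1 Introduction

The clique number is among the best understood parameters of the classical random graphs. In the Erdős–Rényi graph with constant edge probability it takes one of two values with high probability [3]. For random geometric graphs it is governed by the densest clusters of sample points [12]. Precise results are also available for several inhomogeneous models [2, 4].

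Less is known when the two kinds of randomness are overlaid. Parthasarathy, Sivakoff, Tian and Wang [11] introduced the *ER-perturbed random geometric graph* as a model of a proximity network observed with noise. Each geometric edge is lost with probability $p$, and each other pair becomes an edge with probability $q$.

The closest work to ours is that of Kahle, Tian and Wang [9], who proposed to recognize long inserted edges by their *edge clique number*. Suppose that the geometric graph has degrees of order $sn$ and that $p$ is constant. Their main theorem states that every good-edge lies in a clique of size $\frac23\log_{1/(1-p)}(sn)$. It also states that, for $K\to\infty$ and unspecified constants $c_1,c_2,c_3$, no bad-edge lies in a $K$-clique provided that
$$q\le\min\Big\{c_1,\ c_2\,n^{-c_3/K}\frac{K}{sn\sqrt{1-p}}\Big\}.\tag{1}$$

In a sequel [10], the same authors studied the order of magnitude of the global clique number in $\mathbb R^d$ for degrees $O(\ln n)$. Bennett, Frieze and Pegden [1] found its asymptotic value on the two-dimensional torus for $q=0$ and a range of $p$ below $\ln^{-3}n$. To our knowledge, the true threshold behind (1) and the noise level at which the two types of edges cease to be separated were not known. Our references to statements in [9, 10] are to the arXiv versions.

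**Our work.** We keep the setting of [9]. To ensure that bad-edges can occur, we assume that no ball of four times the connection radius carries more than half of the mass. For $q\le 1-p$ we obtain three results.

- Theorem 3.1 replaces (1) by a condition that is necessary and sufficient up to a constant factor, uniformly in $p$, $s$ and $K\to\infty$. In particular, deletion contributes a factor $(1-p)^{-(K-2)/2}$ in place of $(1-p)^{-1/2}$.
- Theorem 3.8 treats constant $p\in(0,1)$. It determines the largest edge clique number of a bad-edge up to $O(1)$. If $(1-p)^2sn\ge3\ln n$, it does the same for the smallest edge clique number of a good-edge. This condition is automatic for $p\le1/2$. It is absent from [9], but we show that some such condition is needed there too.
- Theorem 4.1 shows, for constant $p\in(0,1)$ and under the same condition, that clique filtering succeeds for $q\le c\,(q^*)^{1+\varepsilon}$ and fails for $q\ge(q^*)^{1-\varepsilon}$, where $q^*=(1-p)^{\ln n/\ln(sn)}$. In the first range it recovers the shortest-path metric within a factor 2, compared with 3 in [9].

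The proofs in [9, 10] divide a clique among well-separated families of balls and keep only the largest part. This loses a constant factor in the clique size. We instead bound the probability of the whole clique by an average over its spanning stars, each of which is easy to integrate. This step is in the spirit of generalized Hölder inequalities such as Finner's [5].

The resulting bound has just two terms, and we show that each corresponds to cliques that really occur. One comes from cliques of an Erdős–Rényi graph $G(n,q)$. The other comes from *cones*, which consist of a local clique and one distant vertex joined to all of it.

## 2 Preliminaries

Let $(X,d)$ be a compact geodesic metric space, and write $B_r(x)$ for the closed ball of radius $r$ around $x$. Let $\mu$ be an *$L$-doubling* probability measure on $X$, so that $0<\mu(B_{2t}(x))\le L\mu(B_t(x))$ for all $x\in X$ and $t>0$.

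**ER-perturbed random geometric graph.** Let $V$ consist of $n$ independent samples from $\mu$. The graph $G^*$ joins two vertices when their distance is at most $r$. Put $\bar p=1-p$ and
$$W(x,y)=\begin{cases}\bar p&\text{if }d(x,y)\le r,\\ q&\text{otherwise.}\end{cases}$$
Give every pair $uv$ an independent uniform label in $[0,1]$. The observed graph $\widehat G$ contains $uv$ if its label is at most $W(u,v)$. The pairs with label at most $q$ form a graph $H\sim G(n,q)$ that is independent of the positions. If $q\le\bar p$, then $H\subseteq\widehat G$.

**Definition 2.1 (Edge clique number [9]).** For an edge $uv$ of $\widehat G$, let $\omega_{u,v}$ be the maximum size of a clique of $\widehat G$ that contains $u$ and $v$.

**Definition 2.2 (Types of edges).** Write $d_G$ for the shortest-path metric of a graph $G$. An edge $uv$ of $\widehat G$ is a *good-edge* if $d_{G^*}(u,v)=1$, a *remote edge* if $d_{G^*}(u,v)\ge3$, and a *bad-edge* if $d_{G^*}(u,v)\ge4$.

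Good-edges and bad-edges are the same as in [9]. An edge with $d(u,v)>3r$ is bad, and every bad-edge is remote. Let $\omega_{\rm good}$ be the minimum of $\omega_{u,v}$ over good-edges. Let $\omega_{\rm bad}$ be its maximum over bad-edges, or $0$ if there are none.

**Setup for the remainder of the paper.** The parameters $r,s,p,q$ may depend on $n$, with $0\le p<1$. We write $N=sn$ and always assume the following two conditions.

- **Assumption-A** [9]. We have $s\ge13\ln n/n$, and $s\le\mu(B_{r/2}(x))\le\rho s$ for all $x$, where $\rho$ is a constant.
- **Spread-cond.** We have $\mu(B_{4r}(x))\le1/2$ for all $x$. This holds whenever $s\le1/(2L^3\rho)$.

Put $\sigma=L\rho s$, so that $\mu(B_r(x))\le\sigma$. Constants may depend on $L$ and $\rho$. They depend on $p$ only when $p$ is declared fixed. We write "w.h.p." for "with probability tending to 1". When a proof splits into cases that depend on $n$, we pass to subsequences.

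**Cliques in Erdős–Rényi graphs.** For $M>0$, $0<\pi\le1$ and $T\ge1$, define
$$F_k(M,\pi,T)=T\Big(\frac Mk\Big)^k\pi^{\binom k2}=\Big(\frac{M}{\psi(k)}\Big)^k,\qquad \psi(k)=k\,T^{-1/k}\pi^{-(k-1)/2}.$$
This approximates the expected number of $k$-cliques in $T$ copies of $G(M,\pi)$. Let $\kappa(M,\pi,T)$ be the largest integer $k\ge1$ with $F_k\ge1$, or $0$ if there is none. Since $\psi$ is increasing, $F_k\ge1$ exactly when $k\le\kappa$. For integer $M$ we also write $E_k=E_k(M,\pi)=\binom Mk\pi^{\binom k2}$.

The next three lemmas are versions of classical facts [3, 6, 8], stated with the uniformity that we need. They are proved in Appendix A.

**Lemma 2.3.** *Fix $\pi_0<1$ and $A\ge1$. There is an integer $D\ge2$ with the following property. If $\pi\le\pi_0$ and $\max\{M,T\}\to\infty$, then $A^kF_k\to0$ for every sequence $k\ge\kappa+D$, and $A^{-k}F_k\to\infty$ for every sequence $1\le k\le\kappa-D$.*

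**Lemma 2.4.** *Let $2\le k\le M$. Fix a family containing at least $1/8$ of the $k$-sets of vertices of $G(M,\pi)$, and let $P$ be the probability that none of its members is a clique.*

*(a) We have $P\le\exp(-4^{-k}\min\{M,E_k\}/128)$.*

*Suppose further that $\pi\le\pi_0<1$, that $k\ge10$, and that $M$ is large in terms of $\pi_0$.*

*(b) If $E_k\ge1$, then $P\le\exp(-\min\{E_k,M^{7/4}\}/400)$.*

*(c) If $M\ge k\pi^{-(k+1)/2}$, then $E_k\ge M^{7/4}$.*

**Lemma 2.5.** *There is an absolute constant $b_0\ge1$ such that, if $j\to\infty$, $e^{-5}\le\pi\le1$ and $M\ge b_0\,j\,\pi^{-(j-1)/2}$, then w.h.p. $G(M,\pi)$ contains a $j$-clique.*

**Organization of paper.** Section 3.1 treats bad-edges, including the insertion-only model. Section 3.2 gives lower bounds for good-edges, and Section 3.3 combines these results for constant $p$. Section 4 applies them to clique filtering. The longer calculations are in the appendices.

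## 3 Sharp behaviors of edge clique number

### 3.1 The threshold for bad-edges

For an integer $K\ge3$, set
$$q_K^{\rm ER}=n^{-2/(K-1)},\qquad q_K^{\rm cone}=\frac KN\Big(\frac sn\Big)^{1/(K-1)}\bar p^{\,-(K-2)/2},\qquad q_K=\min\{q_K^{\rm ER},q_K^{\rm cone}\}.$$

**Theorem 3.1.** *Suppose Assumption-A and Spread-cond hold. There is a constant $C=C(L,\rho)$ such that the following holds for all $p=p(n)\in[0,1)$, $q=q(n)\in[0,1]$ and $K=K(n)\ge3$.*

1. *The probability that some remote edge has $\omega_{u,v}\ge K$ is at most $(Cq/q_K)^{K-1}$.*
2. *If $q\le1-p$ and $(q/(Cq_K))^K\to\infty$, then w.h.p. $\omega_{\rm bad}\ge K$.*

*In particular, let $K\to\infty$. Then w.h.p. $\omega_{\rm bad}<K$ if $q\le q_K/(2C)$, and w.h.p. $\omega_{\rm bad}\ge K$ if $2Cq_K\le q\le1-p$.*

**Remark.** Part 1 uses nothing about the space except the bound $\mu(B_r(x))\le\sigma$. For fixed $p$, it implies that (1) is sufficient with $c_3=3$, and it covers the larger class of remote edges.

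For $p=0$ and $q=o(1)$, it was observed in [9] that $\omega_{\rm bad}=o(sn)$. Theorem 3.1 gives its actual size, as shown in Appendix B.2.

**Corollary 3.2 (Insertion only).** *Let $p=0$ and $0<q=o(1)$, and put $y=\ln(n/s)/(qsn)$. If $y=O(1)$, then w.h.p. $\omega_{\rm bad}=\Theta(qsn)$. If $y\to\infty$, then w.h.p.*
$$\omega_{\rm bad}=(1+o(1))\frac{\ln(n/s)}{\ln y}+O(1).$$

All our upper bounds come from the next lemma.

**Lemma 3.3 (Star inequality).** *Let $g:X\to\{\bar p,q\}$ be measurable and equal to $q$ outside a set of measure at most $2\sigma$. Let $Y_1,\dots,Y_j$ be independent samples from $\mu$, let $h\in\{1,2\}$, and put $t=h+(j-1)/2$. Then*
$$\mathbb E\Big[\prod_i g(Y_i)^h\prod_{i<l}W(Y_i,Y_l)\Big]\le(2\sigma\bar p^{\,t}+q^t)^j.$$

*Proof:* Put $S_0=\prod_i g(Y_i)$, and put $S_i=g(Y_i)\prod_{l\ne i}W(Y_i,Y_l)$ for $1\le i\le j$. The product in the statement equals $S_0^{h-1/2}\prod_{i=1}^jS_i^{1/2}$, and these exponents sum to $t$. By the weighted AM–GM inequality, the product is at most
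$$\frac{h-1/2}{t}\,S_0^t+\frac1{2t}\sum_{i=1}^jS_i^t .$$

Let $w=2\sigma\bar p^{\,t}+q^t$. Then $\int g^t\,d\mu\le w$, and $\int W(x,y)^t\,d\mu(y)\le w$ for every $x$. Hence $\mathbb ES_0^t\le w^j$. For $i\ge1$, conditioning on $Y_i$ gives
$$\mathbb ES_i^t=\int g(x)^t\Big(\int W(x,y)^t\,d\mu(y)\Big)^{j-1}d\mu(x)\le w^j.$$
The weights sum to 1, so the lemma follows. ∎

For lower bounds we use disjoint cells. Let $z_1,\dots,z_m$ be a maximal set of points of $X$ at pairwise distances greater than $r$. The balls $B_{r/2}(z_a)$ are disjoint and the balls $B_r(z_a)$ cover $X$, so $1/\sigma\le m\le1/s$. Let $V'$ consist of the first $\lceil n/2\rceil$ vertices, and let $V''$ consist of the rest.

**Claim 3.4.** *W.h.p. there are, for every $a\le m$, a set $Q_a\subseteq V'\cap B_{r/2}(z_a)$ of size $\lceil N/8\rceil$ and a set $Z_a\subseteq V''\setminus B_{4r}(z_a)$ of size $\lceil n/8\rceil$. On this event, for every $2\le k\le n$, at least $1/8$ of the $k$-subsets of $V$ contain a pair at distance greater than $3r$.*

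*Proof:* The number of vertices available for $Q_a$ is binomial with mean at least $N/2$. By the Chernoff bound, it is below $N/8$ with probability at most $e^{-9N/64}\le n^{-1.8}$. By Spread-cond, the corresponding probability for $Z_a$ is $e^{-\Omega(n)}$. A union bound over $m\le n$ indices proves the first statement.

Every vertex lies in some $B_r(z_a)$, and is then farther than $3r$ from all of $Z_a$. So at least $1/8$ of all pairs are at distance greater than $3r$. A uniform pair inside a uniform $k$-set is a uniform pair, which proves the second statement. ∎

We choose these sets as functions of the positions alone. A *$j$-cone* is a clique of $\widehat G$ consisting of $j$ vertices of some $Q_a$ and one vertex of $Z_a$, its *apex*. All edges at the apex of a cone are bad. The next lemma is proved in Appendix B.1.

**Lemma 3.5.** *There is a constant $C_1\ge1$ such that the following holds for all $p\in[0,1)$, $q\in(0,1]$ and $j\ge2$, which may depend on $n$. If*
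$$\frac{F_j(qN,\bar p,n/s)}{C_1^{\,j}\max\{1,nq^j\}}\to\infty,$$
*then w.h.p. $\widehat G$ contains a $j$-cone.*

**Proof of Theorem 3.1.** Directly from the definitions,
$$(q/q_K^{\rm cone})^{K-1}\le F_{K-1}(qN,\bar p,n/s)\le e\,(q/q_K^{\rm cone})^{K-1}.\tag{2}$$

*Part 1.* Fix two vertices $u,v$ and $K-2$ further vertices. Condition on the positions of $u$ and $v$, and set $g(x)=\max\{W(u,x),W(v,x)\}$. This function satisfies the hypothesis of Lemma 3.3.

If $d_{G^*}(u,v)\ge3$, then $W(u,v)=q$, and no other vertex $x$ is within distance $r$ of both $u$ and $v$. For each such $x$ we therefore have $W(u,x)W(v,x)\le q\,g(x)$. Lemma 3.3 with $h=1$ and $j=K-2$, followed by a union bound, gives
$$\begin{aligned}\mathbb P[\text{some remote edge has }\omega_{u,v}\ge K]&\le\binom K2\binom nK q^{K-1}\big(2\sigma\bar p^{\,(K-1)/2}+q^{(K-1)/2}\big)^{K-2}\\&\le A^{K-1}\big[F_K(n,q,1)+F_{K-1}(qN,\bar p,n/s)\big]\end{aligned}\tag{3}$$
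for a constant $A$. The second line uses $\binom nK\le(en/K)^K$, the inequality $(x+y)^j\le2^j(x^j+y^j)$, and the identity $n^Ks^{K-2}=(n/s)N^{K-1}$.

We may assume $q\le q_K$, since otherwise the claim is trivial. Then
$$F_K(n,q,1)\le(q/q_K^{\rm ER})^{\binom K2}\le(q/q_K)^{K-1},$$
and (2) bounds the other term in (3). This proves part 1.

*Part 2.* Take $C\ge\max\{e^8,C_1^2\}$. Put $\xi=q/q_K$ and $\xi_1=q/q_K^{\rm ER}$. For large $n$ we have $\xi\ge C$.

**Case (A): $\xi_1\ge\sqrt\xi$.** Since $q\le1$ and $\xi_1\ge e^4$, we have $K-1\le\frac12\ln n$. Thus $4^{-K}n\to\infty$. Using $4K\le12^{(K-1)/2}$, we also get
$$4^{-K}E_K(n,q)\ge(4K)^{-K}\xi_1^{\binom K2}\ge(\xi_1/12)^{\binom K2}\ge(\xi/144)^{K/2}\to\infty .$$
Condition on positions satisfying Claim 3.4. Apply Lemma 2.4(a) to $H\subseteq\widehat G$ and the family of $K$-sets that contain a pair at distance greater than $3r$. W.h.p. one of these sets is a clique, and it contains a bad-edge.

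**Case (B): $\xi_1<\sqrt\xi$.** Now $q/q_K^{\rm cone}=\xi$. Put $j=K-1$. Then $nq^j=\xi_1^j/n\le\xi^{j/2}$. By (2), the ratio in Lemma 3.5 is at least $(\sqrt\xi/C_1)^j\ge(\xi/C)^{K/3}\to\infty$. So w.h.p. there is a $j$-cone, which is a $K$-clique containing a bad-edge. ∎

### 3.2 Edge clique numbers for good-edges

From now on $p\in(0,1)$ is fixed. Define
$$\kappa_{\rm ER}=\kappa(n,q,1),\quad\kappa_{\rm loc}=\kappa(N,\bar p,1),\quad\kappa_{\rm cone}=\kappa(qN,\bar p,n/s),\quad\kappa_{\rm glob}=\kappa(N,\bar p,1/s).$$
If $q=0$, set $\kappa_{\rm ER}=\kappa_{\rm cone}=0$. Write $\log$ for the logarithm to base $1/\bar p$. For $0<q\le\bar p$ and $T>1$, Appendix A.4 shows that
$$\begin{gathered}\kappa_{\rm loc}=2\log\frac{N}{\ln N}+O(1),\qquad\kappa_{\rm ER}=(2+o(1))\log_{1/q}n+O(1),\\ \kappa(M,\bar p,T)=x+O(\ln(2+x)),\quad\text{where }x=\log M+\sqrt{(\log M)^2+2\log T}.\end{gathered}\tag{4}$$

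Statements about *all* good-edges need one more condition. It follows from Assumption-A when $p\le1/2$.

- **Survival-cond.** We have $(1-p)^2sn\ge3\ln n$.

Fix an integer $D_1$ with $\bar p^{\,(6-D_1)/2}\ge10$, and put $\tau_0=\kappa_{\rm loc}-D_1$. As in [9], we look for a clique in a ball around the midpoint of an edge.

**Lemma 3.6.** *Fix $p\in(0,1)$, and let $q$ be arbitrary. Condition on the positions of two vertices $u,v$ with $d(u,v)\le r$, and on the label of $uv$. For large $n$, with probability at least $1-2e^{-0.4\bar p^2N}$, there is a $\tau_0$-clique whose vertices are all joined to both $u$ and $v$ by good-edges. Under Survival-cond, w.h.p. this holds for all edges $uv$ of $G^*$ simultaneously.*

*Proof:* Let $z$ be a midpoint of $u$ and $v$. Let $U$ be the set of other vertices in $B_{r/2}(z)$ that are adjacent to both $u$ and $v$ in $\widehat G$. Then $|U|$ is binomial with mean at least $(n-2)s\bar p^2$. By the Chernoff bound, $|U|<\bar p^2N/10$ with probability at most $e^{-0.4\bar p^2N}$.

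Given $U$, the graph induced on it is $G(|U|,\bar p)$. Since $N\ge\kappa_{\rm loc}\,\bar p^{\,-(\kappa_{\rm loc}-1)/2}$, the choice of $D_1$ gives
$$\bar p^2N/10\ge\tau_0\,\bar p^{\,-(\tau_0+1)/2}.$$
So if $|U|\ge\bar p^2N/10$, then Lemma 2.4(b) and (c) show that $U$ has no $\tau_0$-clique with probability at most $\exp(-\Omega(N^{7/4}))$. This proves the first statement.

The expected number of edges of $G^*$ for which the conclusion fails is $O(nNe^{-0.4\bar p^2N})$. Under Survival-cond we have $0.4\bar p^2N\ge1.1\ln n+\bar p^2N/30$, so this tends to $0$. ∎

**Remark.** Lemma 3.6 does not use Spread-cond. Survival-cond, however, cannot simply be dropped. Take the uniform measure on a circle of length 1, with $r=s=13\ln n/n$, $p=0.9$ and $q=0$. Fix $\lfloor1/(3r)\rfloor$ non-overlapping arcs of length $3r$. W.h.p. each arc contains at most $4N$ vertices, including two vertices $u,v$ in its middle third. Independently for different arcs, $uv$ survives and lies in no triangle with probability at least $0.1\cdot0.99^{4N}\ge0.1\,n^{-0.53}$. Hence w.h.p. $\omega_{\rm good}=2$.

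The good-edge bound in [9, Theorems 3.9 and 3.10] therefore also needs a condition of this kind. The proof given there does not require the local clique to be adjacent to $u$ and $v$.

**Lemma 3.7.** *Fix $p\in(0,1)$, and let $q\le\bar p$. W.h.p. every edge of $\widehat G$ has $\omega_{u,v}\ge\kappa_{\rm ER}-D_1-10$.*

*Proof:* We may assume that $k=\kappa_{\rm ER}-D_1$ is at least $10$. Then $q\ge n^{-1/5}$. A given pair of vertices has at least $nq^2/2$ common neighbors in $H$, except with probability $\exp(-\Omega(n^{3/5}))$. These neighbors induce an Erdős–Rényi subgraph of $H$ with edge probability $q$.

Since $q^{(6-D_1)/2}\ge10$, we have $nq^2/2\ge kq^{-(k+1)/2}$. By Lemma 2.4(b) and (c), the common neighborhood then contains a $k$-clique except with probability $e^{-\Omega(n)}$. A union bound over all pairs finishes the proof. ∎

### 3.3 Combined case

We can now state the two-sided form of the main theorem of [9]. The proof is in Appendix C.

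**Theorem 3.8.** *Suppose Assumption-A and Spread-cond hold. Fix $p\in(0,1)$, and let $0\le q=q(n)\le1-p$. Then the following hold w.h.p., with each $O(1)$ bounded in terms of $p$, $L$ and $\rho$.*

1. *All but an $o(1)$ fraction of the good-edges satisfy $\omega_{u,v}=\max\{\kappa_{\rm ER},\kappa_{\rm loc}\}+O(1)$. Under Survival-cond, we also have*
$$\omega_{\rm good}=\max\{\kappa_{\rm ER},\kappa_{\rm loc}\}+O(1).$$
2. *The largest edge clique number of a bad-edge is*
$$\omega_{\rm bad}=\max\{\kappa_{\rm ER},\kappa_{\rm cone}\}+O(1).$$
3. *The clique number of $\widehat G$ is $\max\{\kappa_{\rm ER},\kappa_{\rm glob}\}+O(1)$.*

**Remark.** By (4), the correct coefficient of $\log_{1/(1-p)}(sn)$ for good-edges is $2$, in place of $2/3$.

The worst bad-edge need not resemble an edge of $G(n,q)$. If $sn=n^\alpha$ and $q=n^{-\beta}$ with fixed $0<\beta<\alpha<1$, then $G(n,q)$ has bounded clique number, but $\omega_{\rm bad}=(2(\alpha-\beta)+o(1))\log n$.

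For $sn=\Theta(\ln n)$ and $q=0$, part 3 gives a clique number of $(1+o(1))\sqrt{2\log n}$. This disagrees with the order $\ln\ln n$ stated in [10, Theorem 1.4(III)]. That order is correct for a typical cell, but not for the best of the $n^{1-o(1)}$ cells. Indeed, a given set of $\lfloor\sqrt{\log n}\rfloor$ vertices in a cell is a clique with probability at least $n^{-1/2}$.

## 4 Recover the shortest-path metric: the threshold for clique filtering

The *$\tau$-clique filtering* of [9] keeps exactly those edges of $\widehat G$ with $\omega_{u,v}\ge\tau$. Denote the resulting graph by $\tilde G_\tau$, and set
$$q^*=(1-p)^{\ln n/\ln(sn)}.$$
The following theorem is proved in Appendix D.

**Theorem 4.1.** *Suppose Assumption-A and Spread-cond hold, and fix $p,\varepsilon\in(0,1)$. There is a constant $c=c(p,L,\rho)>0$ for which the following hold.*

1. *Suppose that Survival-cond holds and $q\le c\,(q^*)^{1+\varepsilon}$. Then w.h.p. $\tilde G_{\tau_0}$ contains every good-edge and no remote edge, and*
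$$\tfrac12\,d_{G^*}\le d_{\tilde G_{\tau_0}}\le2\,d_{G^*}.$$
2. *Suppose that $(q^*)^{1-\varepsilon}\le q\le1-p$. Then w.h.p. every choice of $\tau$ that removes all bad-edges also removes all but an $o(1)$ fraction of the good-edges.*

**Remark.** If $sn=n^{o(1)}$, then $q^*\to0$ and $c$ can be absorbed into $\varepsilon$. The critical value of $\ln(1/q)$ is then $(1+o(1))\ln(1/q^*)$.

If $sn\ge n^\alpha$ for a fixed $\alpha>0$, then $q^*\ge(1-p)^{1/\alpha}$, so the filter tolerates a constant insertion probability. For the filtering parameters $\tau=O(\ln(sn))$ used in [9], condition (1) requires $q=O(n^{-\alpha}\ln n)$. We do not determine the largest admissible constant in this regime.

Part 2 concerns clique filtering only. For distance recovery by other methods, see [7, 11].

## A The missing proofs for Erdős–Rényi graphs

We use two published results.

**Janson's inequality** [8, Theorem 2.14]. Consider a finite family of potential subgraphs of a random graph with independent edges. Let $\zeta$ be the expected number of members present. Let $\bar\Delta$ be the sum, over ordered pairs of members that share an edge (equal pairs included), of the probability that both are present. Then the probability that no member is present is at most $\exp(-\zeta^2/(2\bar\Delta))$.

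**Frieze's theorem** [6]. For every $\varepsilon>0$ there is a constant $\lambda_\varepsilon$ with the following property. If $\lambda=M\gamma$ satisfies $\lambda_\varepsilon\le\lambda=o(M)$, then w.h.p. the independence number of $G(M,\gamma)$ is within $\varepsilon/\gamma$ of $\frac2\gamma(\ln\lambda-\ln\ln\lambda-\ln2+1)$.

### A.1 Proof of Lemma 2.3

We have
$$\psi(k+1)/\psi(k)\ge\pi^{-1/2}\,T^{1/(k(k+1))}.\tag{5}$$
Choose $D\ge2$ with $\pi_0^{(D-1)/2}\le1/(2A)$. If $k\ge\kappa+D$, then $M<\psi(\kappa+1)$ gives $A^kF_k\le2^{-k}$. If $1\le k\le\kappa-D$, then $M\ge\psi(\kappa)$ gives $A^{-k}F_k\ge2^k$. This proves the lemma when $k\to\infty$.

Now let $k$ be constant. In the first case $M/\psi(k)\le\psi(k-1)/\psi(k)$, and in the second $M/\psi(k)\ge\psi(k+1)/\psi(k)$. So (5) suffices if $T/\pi\to\infty$. If $T/\pi$ is bounded, then $\psi(k)$ is bounded and $M\to\infty$. This excludes the first case and settles the second. ∎

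### A.2 Proof of Lemma 2.4

The sequence $E_i$ is log-concave, so its minimum over an interval of indices is attained at an endpoint. Since $\binom{M-k}{k-i}\le\binom{M-i}{k-i}=\binom Mk\binom ki/\binom Mi$, we also have
$$\binom ki\binom{M-k}{k-i}\pi^{\binom k2-\binom i2}\le\binom ki^2\frac{E_k}{E_i}.\tag{6}$$
For the given family, $\zeta\ge E_k/8$ and $\bar\Delta\le E_k^2\Sigma$, where $\Sigma=\sum_{i=2}^k\binom ki^2/E_i$. Janson's inequality gives $P\le\exp(-1/(128\Sigma))$. Part (a) follows from $\Sigma\le4^k/\min\{E_1,E_k\}$.

In both (b) and (c) the hypothesis implies $M\ge\pi_0^{-(k-1)/2}$, so $k=O(\ln M)$.

For (b), put $Y=\min\{E_k,M^{7/4}\}$ and $\theta_i=\binom i2/\binom k2$. Log-concavity gives $\binom Mi\ge\binom Mk^{i/k}$. Hence
$$E_i\ge\binom Mk^{i/k-\theta_i}E_k^{\theta_i}\ge(M/k)^{i(k-i)/(k-1)}E_k^{\theta_i}.$$
The term $i=k$ of $\Sigma$ is at most $1/Y$. The term $i=k-1$ is at most $k^3M^{-1}Y^{-4/5}\le1/Y$.

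For $2\le i\le k-2$, let $l=\min\{i,k-i\}$. The corresponding term is at most $\big(k^2(k/M)^{(k-l)/(k-1)}\big)^l$. For $l\in\{2,3\}$ this is at most $M^{-16/9+o(1)}$, because $k\ge10$. For $l\ge4$ it is at most $(k^{5/2}M^{-1/2})^4$. These terms therefore sum to at most $M^{-7/4}$. Thus $\Sigma\le3/Y$, which proves (b).

For (c), the hypothesis gives $\pi^{\binom k2}\ge(k/M)^{k(k-1)/(k+1)}$. So
$$E_k\ge(M/k)^{2k/(k+1)}\ge(M/k)^{20/11}\ge M^{7/4}.\qquad∎$$

### A.3 Proof of Lemma 2.5

Suppose first that $\pi$ is bounded away from 1. With $b_0\ge e^5$ we have $M\ge j\pi^{-(j+1)/2}$, so Lemma 2.4(b) and (c) apply.

Suppose next that $\pi\to1$. Put $\gamma=\max\{1-\pi,1/j\}$ and $x=\gamma j$, so that $\gamma\to0$ and $x\ge1$. Taking complements, it suffices to find an independent set of size $j$ in $G(M,\gamma)$.

We have $\pi^{-(j-1)/2}\ge e^{(1-\pi)(j-1)/2}\ge e^{x/2-1}$. Therefore $\lambda=M\gamma\ge(b_0/e)\,x\,e^{x/2}$. If $b_0$ is a large constant, this implies $\lambda\ge\lambda_{1/2}$ and $\lambda/\ln\lambda\ge e^{x/2}$. Since $2(1-\ln2)>1/2$, Frieze's theorem gives w.h.p. an independent set of size at least $\frac2\gamma\ln(\lambda/\ln\lambda)\ge x/\gamma=j$. ∎

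### A.4 Proof of Eqn. (4)

For $k=\kappa_{\rm loc}$, the inequalities $\psi(k)\le N<\psi(k+1)$ give $N=\Theta(k\bar p^{\,-k/2})$. So $k=\Theta(\ln N)$, and the first formula follows.

Next, $F_k(n,q,1)\ge1$ is equivalent to $k\le1+2\log_{1/q}(n/k)$. This forces $k=O(\ln n)$ and gives the second formula.

Finally, let $\phi(t)=t/2-(\log T)/t$. Then $\phi(x)=\log M$ and $\phi'\ge1/2$. The inequality $F_k(M,\bar p,T)\ge1$ is equivalent to $\phi(k)\le\phi(x)+\frac12-\log k$. Hence $\kappa\le x+1$ and $\kappa+1\ge x-2\log(\kappa+1)$, which gives the third formula. ∎

## B The missing proofs in Section 3.1

### B.1 Proof of Lemma 3.5

Take $C_1=16e^4b_0$, and condition on positions satisfying Claim 3.4. Write $M=\lceil N/8\rceil$, $n'=\lceil n/8\rceil$, $E_i=E_i(M,\bar p)$ and $F_j=F_j(qN,\bar p,n/s)$.

**Case (A): $j\le\frac12\ln n$.** Here $j\le M$ and $4^j\le n^{0.7}$. The expected number of $j$-cones is
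$$\zeta=mn'E_jq^j\ge\frac{F_j}{L\rho\,8^{j+1}}.$$

Every apex lies in $V''$ and the sets $Q_a$ are disjoint. So two potential cones can share an edge only if they use the same $Q_a$. They must then either have the same apex and $i\ge1$ common vertices in $Q_a$, or have different apexes and $i\ge2$ common vertices. By (6),
$$\frac{\bar\Delta}{\zeta^2}\le\sum_{i=1}^j\binom ji^2\Big(\frac1{mn'E_iq^i}+\frac1{mE_i}\Big).$$

Log-concavity gives $E_iq^i\ge\min\{1,E_jq^j\}$ and $E_i\ge\min\{M,E_j\}$ for $1\le i\le j$. Hence
$$\frac{\bar\Delta}{\zeta^2}\le4^j\Big(\frac1{mn'}+\frac1{mM}+\frac{1+n'q^j}{\zeta}\Big).$$
Both $mn'$ and $mM$ are $\Omega(n)$, so the first two terms contribute $o(1)$. The third contributes $o(1)$ by the hypothesis, since $C_1\ge32$. Janson's inequality completes this case.

**Case (B): $j>\frac12\ln n$.** For large $n$ we have $F_j\ge C_1^j$. Also $(s/n)^{1/j}\ge n^{-2/j}\ge e^{-4}$. Together these give
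$$qN/16\ge b_0\,j\,\bar p^{\,-(j-1)/2}.$$
In particular $qN\to\infty$, and $\bar p\ge n^{-2/(j-1)}\ge e^{-5}$ for large $n$.

Fix a vertex of $Z_1$. Its number of neighbors in $Q_1$ has distribution $\mathrm{Bin}(M,q)$, and so is w.h.p. at least $qN/16$. These neighbors induce an Erdős–Rényi graph with edge probability $\bar p$. By Lemma 2.5, w.h.p. it contains a $j$-clique, which gives a $j$-cone. ∎

### B.2 Proof of Corollary 3.2

For $p=0$ and $3\le K\le N$,
$$q_K^{\rm cone}/q_K^{\rm ER}=K^{1/(K-1)}(K/N)^{1-1/(K-1)}\le2.$$
So $q_K=\Theta(q_K^{\rm cone})$. If we write $K-1=\ln(n/s)/x$, this becomes
$$q_K/q=\Theta(ye^{-x}/x).$$
Since $q_K$ increases with $K$, we may round $K$ up for upper bounds and down for lower bounds.

If $y=O(1)$, take $K-1=\beta qN$ for a constant $\beta>0$. Then $K\to\infty$, $K=o(N)$ and $q_K/q=\Theta(\beta e^{-y/\beta})$. Part 1 of Theorem 3.1 applies for large $\beta$, and part 2 applies for small $\beta$.

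If $y\to\infty$, fix $\varepsilon\in(0,1)$. The choice $x=(1-\varepsilon)\ln y$ gives $q_K/q\to\infty$, and the choice $x=(1+\varepsilon)\ln y$ gives $q_K/q\to0$. In both cases $K=o(\ln n)$, so $K\le N$ and the two parts of Theorem 3.1 apply. Rounding and the requirement $K\ge3$ account for the $O(1)$ term. ∎

## C The proof of Theorem 3.8

Below, $A\ge C_1$ is a sufficiently large constant, and $D$ is given by Lemma 2.3 for this $A$ and $\pi_0=\bar p$. When $q=0$, the terms involving $q$ vanish.

**Part 1.** The expected number of good-edges is $O(nN)$. The sets $Q_a$ contain $\Omega(nN)$ pairs, each of which survives independently with probability $\bar p$. So w.h.p. there are $\Omega(nN)$ good-edges. Markov's inequality now yields the following principle.

$(\ast)$ *Suppose that a property fails for a given good-edge with conditional probability $o(1)$, uniformly in the positions of its endpoints. Then w.h.p. it fails for only an $o(1)$ fraction of the good-edges.*

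Lemmas 3.6 and 3.7, together with $(\ast)$, give both lower bounds in part 1.

For the upper bounds, condition on the positions of $u$ and $v$ and on $uv$ being an edge. With $g=\max\{W(u,\cdot),W(v,\cdot)\}$, we have $W(u,x)W(v,x)\le g(x)^2$. Lemma 3.3 with $h=2$ and $j=k-2$ bounds the conditional probability of $\omega_{u,v}\ge k$ by
$$R_k:=\binom n{k-2}\big(2\sigma\bar p^{\,(k+1)/2}+q^{(k+1)/2}\big)^{k-2}\le A^{k-2}\big[F_{k-2}(N,\bar p,1)+F_{k-2}(n,q,1)\big].\tag{7}$$
For $k=\max\{\kappa_{\rm ER},\kappa_{\rm loc}\}+D+2$, this tends to $0$ by Lemma 2.3. By $(\ast)$, w.h.p. almost all good-edges have $\omega_{u,v}<k$. In particular $\omega_{\rm good}<k$.

**Part 2.** The upper bound follows from (3) and Lemma 2.3, with $K=\max\{\kappa_{\rm ER},\kappa_{\rm cone}\}+D+1$.

If $\kappa_{\rm ER}\ge11$, then $q\ge n^{-1/5}$. By Claim 3.4, w.h.p. there are $\Omega(n^2)$ pairs at distance greater than $3r$, so w.h.p. a bad-edge exists. Lemma 3.7 then gives $\omega_{\rm bad}\ge\kappa_{\rm ER}-O(1)$. This inequality is trivial if $\kappa_{\rm ER}<11$.

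It remains to consider $j=\kappa_{\rm cone}-D$ when $j>\max\{\kappa_{\rm ER},1\}$. By Lemma 2.3, $C_1^{-j}F_j(qN,\bar p,n/s)\to\infty$. By (4), $j=O(\ln n)$. Since $j>\kappa_{\rm ER}$, we have $nq^{(j-1)/2}<j$, and so $nq^j\le j^2/n\le1$ for large $n$. Lemma 3.5 now gives $\omega_{\rm bad}\ge j+1$ w.h.p.

**Part 3.** Fix a $k$-set of vertices, and condition on the position of one of its members $u$. Lemma 3.3 with $g=W(u,\cdot)$, $h=1$ and $j=k-1$ shows that the expected number of $k$-cliques is at most
$$\binom nk\big(2\sigma\bar p^{\,k/2}+q^{k/2}\big)^{k-1}\le A^k\big[F_k(N,\bar p,1/s)+F_k(n,q,1)\big].$$
By Lemma 2.3, this tends to $0$ for $k=\max\{\kappa_{\rm ER},\kappa_{\rm glob}\}+D$.

Lemma 3.7 gives the lower bound $\kappa_{\rm ER}-O(1)$. For the other lower bound, note that the graphs induced on the sets $Q_a$ do not depend on $q$. We may therefore apply Lemma 3.5 with $q=1$ and $j=\kappa_{\rm glob}-D$. The ratio in that lemma becomes $C_1^{-j}F_j(N,\bar p,1/s)$, which tends to infinity by Lemma 2.3. So w.h.p. some $Q_a$ contains a $j$-clique. ∎

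## D Proof of Theorem 4.1

**Part 1.** By Lemma 3.6, w.h.p. the filter keeps every good-edge.

We have $N<(\kappa_{\rm loc}+1)\bar p^{\,-\kappa_{\rm loc}/2}$ and $s\ge1/n$. Hence
$$q^{\rm cone}_{\tau_0}\ge\frac{\tau_0}{\kappa_{\rm loc}+1}\,\bar p^{\,(D_1+2)/2}\,n^{-2/(\tau_0-1)}.$$
So $q_{\tau_0}\ge c'n^{-2/(\tau_0-1)}$ for a constant $c'>0$. By (4), $n^{-2/(\tau_0-1)}=(q^*)^{1+o(1)}$, which is at least $(q^*)^{1+\varepsilon}$ for large $n$. With $c=c'/(2C)$, Theorem 3.1 shows that w.h.p. the filter removes every remote edge.

The endpoints of any remaining edge are at distance at most 2 in $G^*$, so $d_{G^*}\le2d_{\tilde G_{\tau_0}}$. By Lemma 3.6, the endpoints of every edge of $G^*$ are joined by a path of two good-edges, both of which are kept. So $d_{\tilde G_{\tau_0}}\le2d_{G^*}$.

**Part 2.** In this range Theorem 3.8 places both types of edges at $\kappa_{\rm ER}+O(1)$ or above, so we need a comparison with no additive error.

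By (4), $\kappa_{\rm ER}\ge(1+o(1))\kappa_{\rm loc}/(1-\varepsilon)$. Hence $\kappa_{\rm ER}-\kappa_{\rm loc}\to\infty$. Also $q\ge q^*=n^{-o(1)}$.

Let $k$ be the largest integer with $E_k(n,q)\ge n^{1/2}$. Then $k=O(\ln n)$, and Lemma 2.4(c) gives $k\ge\kappa_{\rm ER}-2$. Condition on positions satisfying Claim 3.4, and apply Lemma 2.4(b) to $H$ and the $k$-sets that contain a pair at distance greater than $3r$. This shows that w.h.p. $\omega_{\rm bad}\ge k$.

We now show that the quantity $R_{k+1}$ from (7) tends to $0$. Choose a constant $\eta=\eta(p)>0$ with $(1+\eta)^k\le n^{1/2}$. For $x,y\ge0$, considering whether $x\le\eta y$ gives
$$(x+y)^j\le(1+1/\eta)^jx^j+(1+\eta)^jy^j.$$
Therefore, for a constant $A'$,
$$R_{k+1}\le(A')^{k-1}F_{k-1}(N,\bar p,1)+n^{1/2}\binom n{k-1}q^{\binom{k+1}2-1}.$$
The first term tends to $0$ by Lemma 2.3, because $k-\kappa_{\rm loc}\to\infty$. By the maximality of $k$, the second term is
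$$n^{1/2}\,\frac{k(k+1)}{(n-k)(n-k+1)}\,\frac{E_{k+1}(n,q)}{q}\le n^{-1+o(1)}.$$

By $(\ast)$, w.h.p. all but an $o(1)$ fraction of the good-edges satisfy $\omega_{u,v}\le k\le\omega_{\rm bad}$. A filter that removes all bad-edges must have $\tau>\omega_{\rm bad}$, and so it removes all of these good-edges as well. ∎
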